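# A Dichotomy for the Asymptotic Cost of Social Learning from Distorted Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rosas, Hsiao and Chen bounded the asymptotic cost of binary Bayesian social learning in terms of the extreme values of the signal log-likelihood, assuming consistent distortion and an almost sure cascade. We drop both assumptions and ask what these extreme values guarantee when, after an arbitrary finite initial segment, each agent sees $k$ late predecessors through a fixed finite channel. Private signals are assumed able to change an isolated decision. If the channel lets an agent imitate a randomly chosen member of her sample, the worst-case cost is exactly the known information diffusion level. If an anonymous channel does not allow this, however slight its distortion, the worst-case cost over signals and initial segments is that of having no information, even with unbounded beliefs. For non-anonymous channels, imitation is still necessary for the diffusion bound to hold for all signals. For a fixed unbounded signal and independent sampling, we give a condition that is sufficient for learning. For atomless log-likelihoods it is also necessary, up to an arbitrarily small garbling of the signal.**

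## I. Introduction

People who decide online rarely see the decisions of others directly. They see a rounded score, a majority label or a noisy count, and sensors that share a narrow channel are in the same position. Rational agents may herd on a wrong decision even when they observe the past perfectly [2], [3], [4]. A designer therefore needs to know which summaries of the past preserve the guarantees of perfect observation.

Rosas, Hsiao and Chen [1] approached this question by treating social learning as distributed signal processing. Their Theorem 3 bounds the asymptotic cost using the extreme values $L_s$ and $U_s$ of the signal log-likelihood. With equal priors, unit costs and $L_s=-U_s$, it bounds the error rate by $1/(1+e^{U_s})$. The theorem assumes bounded beliefs, a consistency property of the distortion, and an almost sure cascade. The last two assumptions concern the equilibrium, so they cannot be read off the distortion.

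Here we determine the best bound in terms of $L_s$ and $U_s$ for every anonymous finite distortion of a sample of fixed size, allowing any finite initial segment. There are only two answers, and a linear feasibility test on the distortion decides between them. Either a bound of the above kind holds and is sharp, or the extreme values guarantee nothing. For example, reporting how many of $1000$ sampled agents chose $1$ falls in the second class as soon as the counts $500$ and $501$ are merged. A single bit obtained by randomized rounding falls in the first.

The positive half adapts known arguments. The contribution is the converse, which requires keeping infinitely many fully rational agents almost uninformed. It does so with a suitably chosen signal and initial segment.

Section II reviews related work, and Section III sets up the model. Section IV constructs steady states that trap the learning process. Section V presents the main theorems, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

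## II. Earlier work on imperfect social information

### A. Guarantees obtained by imitation

An agent who can copy a predecessor can also use her signal to improve on that predecessor. This *improvement principle* was developed by Banerjee and Fudenberg [5] and by Acemoglu, Dahleh, Lobel and Ozdaglar [6]. Lobel and Sadler [7] used it to prove *information diffusion*: late agents do as well as someone holding a signal that takes only the two extreme likelihood values. Kartik, Lee, Liu and Rappoport [8] obtained a welfare bound for general states and actions. In [6]–[8] the sampled decisions are observed without error.

### B. Garbled observations

Xu [9] characterizes learning from public summaries of successive cohorts. The closest work is that of Zhao [10], who assumes unbounded beliefs and garbles each past decision separately, with weak dependence between entries. He shows that learning is guaranteed exactly when the two unanimous continuations of any initial history can be asymptotically told apart. His sufficiency proof uses *corrected imitation*, and Definition 2 below is an exact version of that notion for a fixed sample.

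Our distortions act on the sample jointly. In that case, telling unanimous samples apart is no longer enough (Section VI), and a different necessity argument is required.

### C. Urn dynamics

Under a fixed decision rule, uniform sampling gives a nonlinear urn [11]. Dasaratha and He [12] use such processes to find misleading steady states among rational agents who do not know their positions and share one strategy. D'Archivio and Vacus [13] use the roots of the drift polynomial to prove lower bounds for memoryless protocols. We borrow both ideas. Our agents know their positions, so their rules vary with time and must be controlled together with the urn.

## III. Social learning from distorted samples

This section describes the agents' information, their decision rule, and the property of the distortion that governs our results.

### A. Preliminaries and basic assumptions

The state is $W\in\{0,1\}$, and $\mathbb P_w$ denotes probability given $W=w$. Agent $n$ chooses $X_n\in\{0,1\}$ from a private signal $S_n$ and social information $G_n$. Given $W=w$, the signals are i.i.d. with law $\mu_w$, where $\mu_0\ne\mu_1$ are mutually absolutely continuous. We write $\Lambda=\log(d\mu_1/d\mu_0)$, with essential infimum $L_s$ and essential supremum $U_s$. Total variation distance is denoted by $\|\cdot\|$.

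A *distortion* is a channel $\alpha(g|x)$ from $\{0,1\}^k$ to a finite set $\mathcal G$ of reports, each of which is possible for some $x$. It is *anonymous* if it depends on $x$ only through $|x|=\sum_jx_j$.

**Definition 1.** *An $\alpha$-system consists of the following.*

1. *Finitely many agents $n\le n_0$ form the initial segment. For them, $G_n$ is the output of an arbitrary channel applied to $(X_1,\dots,X_{n-1})$.*
2. *Each agent $n>n_0$ draws indices $I_n\in\{1,\dots,n-1\}^k$, with repetitions allowed, and receives a report $R_n\sim\alpha(\cdot|X_{I_n})$.*
3. *The sampled agents are late: $\mathbb P\{\min_jI_{n,j}\le K\}\to0$ for every $K$.*

All draws use fresh independent randomness, and their laws are common knowledge. The indices may be hidden, so that $G_n=R_n$, or revealed, so that $G_n=(R_n,I_n)$. Every result holds under either convention. Sampling is *independent* if the entries of $I_n$ are i.i.d., and *uniform* if they are also uniform on $\{1,\dots,n-1\}$.

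### B. Decision rule

Let $u(x,w)$ be the cost of decision $x$ in state $w$. Choose positive weights $\pi_0+\pi_1=1$ with $\pi_w$ proportional to $\mathbb P\{W=w\}[u(1-w,w)-u(w,w)]$. The average cost of a decision $Z$ is then an increasing affine function of
$$e(Z)=\pi_0\mathbb P_0\{Z=1\}+\pi_1\mathbb P_1\{Z=0\}.$$
We call $e(Z)$ the cost and write $e_n=e(X_n)$. With $\tau=\log(\pi_0/\pi_1)$, the Bayesian rule is
$$X_n=1\iff \Lambda(S_n)\ge\tau-\Lambda_{G_n}(G_n),$$
where $\Lambda_{G_n}$ is the log-likelihood ratio of $G_n$. An agent with no information pays $\pi_{\min}=\min\{\pi_0,\pi_1\}$, so $e_n\le\pi_{\min}$.

A pair $(L,U)$ is *admissible* if $-\infty\le L<\min\{0,\tau\}$ and $\max\{0,\tau\}<U\le\infty$. We assume that $(L_s,U_s)$ is admissible, which says that an isolated agent responds to her signal. For admissible pairs define
$$B(L,U)=\frac{\pi_0e^{-U}(1-e^{L})+\pi_1e^{L}(1-e^{-U})}{1-e^{L-U}}.\tag{1}$$
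This is the diffusion level of [7]. It satisfies $B<\pi_{\min}$ and vanishes for $(L,U)=(-\infty,\infty)$. It equals $1/(1+e^U)$ when $\tau=0$ and $L=-U$.

### C. Decoding the report

A *decoder* is a vector $d\in[0,1]^{\mathcal G}$, read as the probability of choosing $1$ after each report.

**Definition 2.** *A distortion is imitable if there are a decoder $d$ and a probability vector $v$ such that*
$$\sum_g\alpha(g|x)d(g)=\sum_{j=1}^kv_jx_j\qquad\text{for all }x\in\{0,1\}^k.$$

For an imitable distortion, the reports produced by the two unanimous samples have disjoint supports.

Let $\alpha_p$ be the law of the report when the inputs are i.i.d. Bernoulli$(p)$. It has full support for $0<p<1$, and $\|\alpha_p-\alpha_{p'}\|\le k|p-p'|$. Define the polynomials
$$q_d(p)=\sum_g\alpha_p(g)d(g),\qquad h_d(p)=q_d(p)-p,$$
and consider the condition
$$h_d\not\equiv0\quad\text{for every decoder }d.\tag{N}$$
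An anonymous distortion satisfies (N) exactly when it is not imitable. Indeed, comparing coefficients in the Bernstein basis shows that $h_d\equiv0$ if and only if $\sum_g\alpha(g|x)d(g)=|x|/k$ for all $x$.

## IV. Trapping behaviour

This section develops the tools for the converse. Section IV-A defines steady states, Section IV-B shows that they exist, and Section IV-C turns them into actual systems. Apart from Lemma 1, we assume throughout the section that (N) holds and that $\Lambda(S_n)$ has no atoms.

### A. Definitions

A *sink* of $d$ is a local maximizer on $[0,1]$ of $H_d(p)=\int_0^ph_d$. By (N), $h_d$ has finitely many zeros. Hence $h_d>0$ immediately to the left of a sink $p>0$, and $h_d<0$ immediately to the right of a sink $p<1$. Since $h_d(0)\ge0\ge h_d(1)$, every sink satisfies $q_d(p)=p$.

An interval $[a,b]\subseteq[0,1]$ with $a<b$ *confines* $d$ if both of the following hold:

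- $a=0$ or $h_d(a)>0$;
- $b=1$ or $h_d(b)<0$.

Confinement is an open condition on $d$. Every maximizer of $H_d$ over a confining interval is a sink, and every sink lies in arbitrarily short confining intervals.

A threshold vector $t\in T=[-\infty,\infty]^{\mathcal G}$ induces in state $w$ the decoder $d_w^t(g)=\mu_w\{\Lambda\ge t_g\}$, which is continuous in $t$.

**Definition 3.** *A steady state is a triple $(t,\lambda_0,\lambda_1)$ such that $\lambda_w$ is a probability law on the sinks of $d_w^t$, and the report laws $P_w=\sum_p\lambda_w(p)\alpha_p$ satisfy*
$$t_g=\tau-\log\frac{P_1(g)}{P_0(g)}\qquad\text{whenever }P_0(g)+P_1(g)>0.\tag{2}$$
*Its cost $e^*$ is the Bayes cost of observing one private signal and a conditionally independent report of law $P_W$.*

### B. Existence of steady states

The next result allows us to prescribe where the sinks lie.

**Proposition 1.** *Let the closed sets $K_1,\dots,K_m$ cover $T$. Suppose that the interval $J_{j,w}$ confines $d_w^t$ for all $t\in K_j$ and $w\in\{0,1\}$. Then there is a steady state in which $\lambda_0,\lambda_1$ are the marginals of a law on $\bigcup_jJ_{j,0}\times J_{j,1}$.*

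*Proof:* Let $M(t)$ be the set of pairs $(\alpha_{p_0},\alpha_{p_1})$ such that, for some $j$ with $t\in K_j$, each $p_w$ maximizes $H_{d_w^t}$ over $J_{j,w}$. This set is nonempty. Its graph is closed, because the $K_j$ are closed and finite in number and $H_{d_w^t}(p)$ is jointly continuous. By Carathéodory's theorem, $\operatorname{conv}M(t)$ also has a closed graph.

Let $\Theta(P_0,P_1)$ be the set of $t$ satisfying (2), and identify $[-\infty,\infty]$ with a compact interval. Then $\Theta$ has a closed graph, and its values are products of points and whole intervals.

Kakutani's theorem [14] states that a correspondence from a compact convex Euclidean set to itself, with closed graph and nonempty convex values, has a fixed point. A fixed point of
$$(t,P_0,P_1)\mapsto\Theta(P_0,P_1)\times\operatorname{conv}M(t)$$
gives the required steady state. ∎

### C. From steady states to social systems

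We first record two elementary constructions.

**Lemma 1.** *(i) For every admissible $(L,U)$ there are signals with these extreme values, atomless log-likelihood, and arbitrarily small $\|\mu_0-\mu_1\|$.*

*(ii) Fix a signal with admissible extreme values, two laws $Q_0,Q_1$ on a finite set, and $\zeta>0$. For large $N$, some function $Y$ of the decisions of $N$ isolated agents has, under each $\mathbb P_w$, a law within $\zeta$ of $Q_w$.*

*Proof:* See Appendix A. ∎

Agents near a steady state respond to small fluctuations, and their responses could drive the system away. To prevent this, we remove almost all signal mass from a small neighbourhood of each threshold while leaving the induced decoders unchanged.

**Proposition 2.** *Consider a steady state with $P_w(g)>0$ for all $w,g$, and let $\varepsilon>0$. There is a garbling $\tilde S$ of the signal $S$ that has the same extreme values and equals $S$ with probability at least $1-\varepsilon$ in each state. Moreover, there is an $\alpha$-system with signals $\tilde S$ and uniform sampling in which $e_n\ge e^*-\varepsilon$ for every $n>n_0$.*

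*Proof:* See Appendix A. ∎

## V. Analysis of the asymptotic cost

Section V-A gives the improvement step. Section V-B characterizes the worst-case cost, and Section V-C considers a fixed signal.

### A. The improvement step

The following is a version of the principle of [5]–[7].

**Lemma 2.** *Let $(l,u)$ be admissible with $L_s<l$ and $u<U_s$, and let $\kappa=\min\{\mu_0\{\Lambda\le l\},\mu_1\{\Lambda\ge u\}\}>0$. If $Z$ is a possibly randomized decision based on $G_n$, then*
$$e_n\le(1-\kappa)e(Z)+\kappa B(l,u).$$

*Proof:* Put $A=e^{-u}$, $C=e^l$, $x=\pi_0\mathbb P_0\{Z=1\}$ and $y=\pi_1\mathbb P_1\{Z=0\}$. Using independent randomization, choose events $T_+\subseteq\{\Lambda(S_n)\ge u\}$ and $T_-\subseteq\{\Lambda(S_n)\le l\}$ with
$$\mathbb P_1(T_+)=\kappa\frac{1-C}{1-AC},\qquad\mathbb P_0(T_-)=\kappa\frac{1-A}{1-AC}.$$
Follow $Z$, except that a $0$ is reversed on $T_+$ and a $1$ is reversed on $T_-$. We have $\mathbb P_0(T_+)\le A\,\mathbb P_1(T_+)$ and $\mathbb P_1(T_-)\le C\,\mathbb P_0(T_-)$. The cost therefore falls by at least
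$$\mathbb P_1(T_+)[y-A(\pi_0-x)]+\mathbb P_0(T_-)[x-C(\pi_1-y)]=\kappa[x+y-B(l,u)].\tag{3}$$
The Bayesian rule does at least as well. ∎

Suppose, as in [1], that agents are in a cascade with probability tending to one. Taking $Z$ to be the best decision based on $G_n$ alone gives $e(Z)-e_n\to0$, so Lemma 2 yields $\limsup e_n\le B(L_s,U_s)$. We now dispense with this assumption.

### B. Worst-case performance

Define
$$\mathcal E_\alpha(L,U)=\sup\ \limsup_{n\to\infty}e_n,$$
where the supremum runs over all $\alpha$-systems and all signals with $(L_s,U_s)=(L,U)$. This is the best asymptotic bound that the distortion and the extreme values can provide.

**Theorem 1.** *Let $\alpha$ be a distortion.*

*(a) If $\alpha$ is imitable, then $\mathcal E_\alpha(L,U)=B(L,U)$ for every admissible pair.*

*(b) If $\alpha$ is anonymous and not imitable, or more generally satisfies (N), then $\mathcal E_\alpha(L,U)=\pi_{\min}$ for every admissible pair, including $(-\infty,\infty)$. In fact, for each $\varepsilon>0$, some signal with these extreme values and some system with uniform sampling have $e_n\ge\pi_{\min}-\varepsilon$ for all $n>n_0$.*

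*(c) If $\alpha$ is any distortion that is not imitable, then $\mathcal E_\alpha(L,U)>B(L,U)$ for some finite admissible pair.*

*Proof:* See Appendix B. ∎

The reason for (b) is as follows. With a weak signal, agents use nearly the same decoder in both states. Under (N), nearby decoders have nearby sinks, so the population can settle at nearly the same frequencies in both states. Under imitation, the drift can vanish identically, and small differences between the states can accumulate without resistance.

### C. A fixed private signal

A sufficiently strong signal may compensate for a distortion. For a test $\varphi(g,s)\in[0,1]$, put $d_w^\varphi(g)=\int\varphi(g,s)\,d\mu_w(s)$. Consider the condition that some test satisfies
$$q_{d_0^\varphi}(p)\le p\le q_{d_1^\varphi}(p)\qquad\text{for all }p\in[0,1].\tag{4}$$

**Theorem 2.** *Fix a distortion and a signal with $(L_s,U_s)=(-\infty,\infty)$.*

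*(a) If (4) holds, then $e_n\to0$ in every $\alpha$-system with independent sampling.*

*(b) Suppose (4) fails and $\Lambda(S_n)$ has no atoms. For every $\varepsilon>0$ there is a garbling of the signal that keeps beliefs unbounded and alters the signal with probability at most $\varepsilon$, such that some $\alpha$-system with uniform sampling has $\inf_{n>n_0}e_n>0$.*

*Proof:* See Appendix B. ∎

## VI. Examples

### A. Rounding and noise

A deterministic function of $|x|$ is imitable only if it is injective, since the decoder must return $|x|/k$. Thus any deterministic rounding that merges two counts falls under Theorem 1(b), whatever the sample size.

The same is true when each sampled decision is flipped independently with a probability in $(0,1)$, because the unanimous samples then have overlapping reports. By contrast, reporting $1$ with probability $|x|/k$ and $0$ otherwise is imitable.

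### B. Reporting unanimity

Let $k=3$, and let the report be "all zeros", "all ones" or "mixed". The unanimous samples are distinguished perfectly, yet Theorem 1(b) applies.

A test satisfying (4) must follow unanimous reports. If it chooses $1$ after "mixed" with probability $c_w$ in state $w$, then
$$h_{d_w^\varphi}(p)=p(1-p)(3c_w-1-p).$$
Hence (4) holds exactly when one private signal supports a test whose two error probabilities are both at most $1/3$. For Gaussian signals $\mathcal N(\pm m,1)$, this means $m\ge\Phi^{-1}(2/3)\approx0.431$, where $\Phi$ is the standard normal c.d.f.

## VII. Concluding remarks

For finite distortions of a fixed sample, the possibility of imitation is necessary and sufficient for the diffusion bound to hold for all signals and systems. For anonymous distortions there is no intermediate guarantee in terms of the extreme values alone.

These are worst-case statements, and the traps use a chosen initial segment. We have not shown that the garbling in Theorem 2(b) can be omitted. Nor have we determined $\mathcal E_\alpha$ for non-anonymous distortions that are not imitable and violate (N).

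## Appendix A: Proofs of Section IV

*Proof of Lemma 1:* (i) Take a positive probability density on $(L,U)$ under which $e^s$ is integrable. Let $\mu_0$ mix it, with small weight, with the uniform laws on $(-\eta,0)$ and $(0,\eta)$, for small $\eta$. The two uniform laws give $e^s$ a mean below and above $1$, respectively. Their weights can therefore be chosen so that $\int e^sd\mu_0=1$. Put $d\mu_1=e^sd\mu_0$. Then $\Lambda(s)=s$, and $\|\mu_0-\mu_1\|$ is as small as desired.

(ii) Given $W=w$, isolated decisions are i.i.d. with mean $\mu_w\{\Lambda\ge\tau\}\in(0,1)$. The two means differ, since $e^\Lambda$ has a larger $\mu_0$-average on $\{\Lambda\ge\tau\}$ than on its complement. For large $N$, there is thus a set $F\subset\{0,1\}^N$ with $\mathbb P_1(F)$ and $\mathbb P_0(F^c)$ close to $1$, while every single sequence has small probability in both states. Partition $F$ into pieces whose $\mathbb P_1$-probabilities approximate $Q_1$, and partition $F^c$ likewise for $\mathbb P_0$ and $Q_0$. Let $Y$ be the label of the piece. ∎

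*Proof of Proposition 2:* Write $d_w=d_w^t$. All thresholds $t_g$ are finite.

*Step 1: the signal.* Around each distinct threshold $t_g$, form the two cells $[t_g-\eta,t_g)$ and $[t_g,t_g+\eta)$. Choose $\eta$ so that the cells are disjoint and their union contains $\Lambda(S)$ with probability at most $\varepsilon$ in each state. When $\Lambda(S)$ lies in a cell, let $\tilde S$ be the name of that cell with probability $1-\theta$. In all other cases let $\tilde S=S$. The number $\theta\in(0,1)$ is fixed in Step 2.

An unaltered signal keeps its log-likelihood. The name of a cell of positive probability has a log-likelihood that does not depend on $\theta$. That value lies in $[L_s,U_s]$ and, because there are no atoms, in the interior of the cell. Consequently the extreme values are unchanged, and the threshold $t_g$ still induces $d_w(g)$.

Choose $\rho\in(0,\eta)$, independent of $\theta$, smaller than the distance between the log-likelihood of any name and any threshold. Only unaltered signals can then lie within $\rho$ of a threshold. Writing $\tilde\Lambda$ for the log-likelihood of $\tilde S$, we obtain
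$$|t'-t_g|\le\rho\ \Longrightarrow\ \big|\mathbb P_w\{\tilde\Lambda\ge t'\}-d_w(g)\big|\le\theta.\tag{5}$$
Choose $\sigma\in(0,\varepsilon/2]$ so that any report laws within $\sigma$ of $P_0$ and $P_1$ give Bayesian thresholds within $\rho$ of $t$. Put $r=\sigma/(7k^2)$.

*Step 2: barriers.* Choose $b\in(0,r/2]$ and $\beta>0$ such that, for each $w$ and each $p\in\operatorname{supp}\lambda_w$,
$$\begin{aligned}h_{d_w}&\le-\beta&&\text{on }[p+b,p+2b]\subset(0,1),&&\text{if }p<1,\\ h_{d_w}&\ge\beta&&\text{on }[p-2b,p-b]\subset(0,1),&&\text{if }p>0.\end{aligned}$$
This is possible because the supports are finite sets of sinks. Set $\theta=\min\{\beta,b\}/2$.

*Step 3: the initial segment.* Let the first $N$ agents be isolated. By Lemma 1(ii), choose a function $Y$ of their decisions, with values in $[0,1]$, whose law under $\mathbb P_w$ is within $r$ of $\lambda_w$. Each agent $N<n\le n_0$ receives a fresh report drawn from $\alpha_Y$.

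The law of this report is within $r$ of $P_w$, so (5) applies. Given $W=w$ and the first $N$ decisions, with $Y\in\operatorname{supp}\lambda_w$, these agents' decisions are i.i.d. with mean within $\theta$ of $q_{d_w}(Y)=Y$.

Let $\bar X_n$ be the average of the first $n$ decisions. Take $n_0$ so large that
$$\mathbb P_w\{Y\in\operatorname{supp}\lambda_w,\ |\bar X_{n_0}-Y|>b\}\le r\qquad(w=0,1),$$
and
$$\frac1{n_0}<\frac b2,\qquad\frac4{b^2n_0}\le r,\qquad\frac{kN+k^2}{n_0}\le\theta.$$
Later agents sample uniformly. Call an index tuple *regular* if its entries are distinct and exceed $N$. By the last inequality, each $I_n$ is irregular with probability at most $\theta$.

*Step 4: induction.* Under $\mathbb P_w$, put
$$\xi_m=\mathbb P_w\{X_m=1\mid X_1,\dots,X_{m-1}\},\qquad M_n=\sum_{m=n_0+1}^n\frac{X_m-\xi_m}{m}.$$
Whatever rules the agents use, $M_n$ is a martingale with $\mathbb E_wM_n^2\le1/(4n_0)$. By Doob's inequality, the event
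$$F_w=\Big\{Y\in\operatorname{supp}\lambda_w,\ |\bar X_{n_0}-Y|\le b,\ \sup_n|M_n|<b/4\Big\}$$
has $\mathbb P_w$-probability at least $1-3r$.

We prove by induction on $n>n_0$ that, for both states,
$$|\xi_n-q_{d_w}(\bar X_{n-1})|\le2\theta\qquad\mathbb P_w\text{-a.s.}\tag{6}$$
Assume (6) for all indices $m$ with $n_0<m<n$. For these indices,
$$\bar X_m-\bar X_{m-1}=\frac{\xi_m-\bar X_{m-1}}m+M_m-M_{m-1}.$$
On $F_w$, the first term on the right is nonpositive whenever $\bar X_{m-1}\in[Y+b,Y+2b]$, because $2\theta\le\beta$.

Suppose that, on $F_w$, there is a first index $m\in(n_0,n)$ with $\bar X_m>Y+2b$. Let $j\in[n_0,m)$ be the last index with $\bar X_j\le Y+b$. Then $\bar X_{j+1}<Y+3b/2$, and every subsequent step up to $m$ starts in $[Y+b,Y+2b]$. Hence
$$\bar X_m\le\bar X_{j+1}+M_m-M_{j+1}<Y+2b,$$
a contradiction. The lower barrier is treated in the same way. Thus $|\bar X_m-Y|\le2b\le r$ on $F_w$ for $n_0\le m<n$.

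Since $q_{d_w}$ is $k$-Lipschitz and fixes $Y$ on $F_w$, this bound and Step 3 give
$$\mathbb E_w|\xi_m-Y|\le kr+2\theta+3r\qquad(N<m<n).$$
Realize the decisions after time $N$ as $X_m=\mathbb 1\{V_m\le\xi_m\}$, with fresh independent uniform variables $V_m$, and put $X'_m=\mathbb 1\{V_m\le Y\}$. Given $Y$, the $X'_m$ are i.i.d. Bernoulli$(Y)$, and $\mathbb P_w\{X_m\ne X'_m\}=\mathbb E_w|\xi_m-Y|$. Therefore, given any regular value of $I_n$, the law of $R_n$ is within
$$k(kr+2\theta+3r)+r\le6k^2r$$
of $P_w$. Without conditioning on $I_n$, it is within $6k^2r+\theta\le\sigma$.

It follows that (5) applies to agent $n$. It applies always if the indices are hidden, and on regular tuples if they are revealed. Under uniform sampling, the report has law $\alpha_{\bar X_{n-1}}$ given the past. Averaging over the sample, with an error of at most $\theta$ for irregular tuples, proves (6) for $n$.

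*Step 5: the cost.* Moving the two report laws by at most $\sigma$ changes the Bayes cost by at most $\sigma$. Garbling the signal cannot lower that cost. Allowing for irregular tuples, we get $e_n\ge e^*-\sigma-\theta\ge e^*-\varepsilon$ for every $n>n_0$. ∎

## Appendix B: Proofs of Section V

*Proof of Theorem 1(a):* Let $Z_n=1$ with probability $d(R_n)$, where $d$ is the decoder of Definition 2. Then
$$e(Z_n)=\sum_jv_j\sum_i\mathbb P\{I_{n,j}=i\}\,e_i.$$
The sampled agents are late, so $\limsup e(Z_n)\le\limsup e_n$. Lemma 2 now gives $\limsup e_n\le B(l,u)$. Letting $l\downarrow L$ and $u\uparrow U$ proves the upper bound.

For sharpness, let $N$ isolated agents produce a bit $Y$ as in Lemma 1(ii), and show it to agent $n_0=N+1$. Let every later agent sample her immediate predecessor $k$ times. Her report is then equivalent to that predecessor's decision.

Suppose first that $L$ and $U$ are finite. For a finite admissible pair $(l,u)$, setting both brackets in (3) to zero gives a bit with error probabilities in $(0,1)$ and cost $B(l,u)$. The thresholds after observing its values $1$ and $0$ are $l$ and $u$, respectively. Take $l<L$ and $u>U$, and let $Y$ approximate this bit. All agents from $n_0$ onwards then copy $Y$, and their cost can be made arbitrarily close to $B(L,U)$.

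Suppose next that $U=\infty$ and $L$ is finite, so that $B=\pi_1e^L$. Choose $Y$ with $e(Y)<B$ and $\pi_0\mathbb P_0\{Y=1\}$ arbitrarily close to $B$. Costs do not increase along the chain. Any bit $Z$ with $e(Z)<B$ satisfies $\pi_0\mathbb P_0\{Z=1\}<e^L\pi_1\mathbb P_1\{Z=1\}$, so its value $1$ is always copied. Hence $e_n\ge\pi_0\mathbb P_0\{Y=1\}$ for all $n\ge n_0$. The other one-sided case is symmetric, and the case $B=0$ is immediate. ∎

*Proof of Theorem 1(b):* Put $c=\min\{U-\tau,\tau-L\}\in(0,\infty]$ and take $0<\varepsilon<(1-e^{-c})/2$.

Every decoder has a sink, so it is confined by an interval of length at most $\varepsilon/k$. By compactness, there are finitely many such intervals $J_j$ for which the open sets $O_j=\{d:J_j\text{ confines }d\}$ cover $[0,1]^{\mathcal G}$. For some $\gamma\in(0,\varepsilon)$, the closed sets
$$C_j=\{d:\operatorname{dist}_\infty(d,[0,1]^{\mathcal G}\setminus O_j)\ge\gamma\}$$
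still cover it.

Now use Lemma 1(i) to choose a signal with extreme values $(L,U)$, atomless log-likelihood and $\|\mu_0-\mu_1\|<\gamma$. If $d_0^t\in C_j$, then both $d_0^t$ and $d_1^t$ lie in $O_j$. Apply Proposition 1 with $K_j=\{t:d_0^t\in C_j\}$ and $J_{j,0}=J_{j,1}=J_j$. The resulting steady state couples sinks at distance at most $\varepsilon/k$, so $\|P_0-P_1\|\le\varepsilon$.

We check that both report laws have full support. Suppose that some $\lambda_w$ is carried by $\{0,1\}$. The identity $q_{d_w^t}(p)=p$ at its atoms forces $d_w^t(g)\in\{0,1\}$ whenever $P_w(g)>0$. For such $g$ we have $t_g\notin(L,U)$, and (2) gives
$$|P_1(g)-P_0(g)|\ge(1-e^{-c})P_w(g).$$
Summing yields $2\|P_0-P_1\|\ge1-e^{-c}$, contrary to the choice of $\varepsilon$. Each $\lambda_w$ therefore has an atom in $(0,1)$, and $P_w$ has full support.

Finally,
$$e^*\ge\pi_{\min}\big(1-\|P_0-P_1\|-\|\mu_0-\mu_1\|\big)\ge\pi_{\min}-\varepsilon.$$
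Proposition 2 gives a system with $e_n\ge\pi_{\min}-2\varepsilon$ for all $n>n_0$. Since $\varepsilon$ is arbitrarily small, the claim follows. ∎

*Proof of Theorem 1(c):* If the reports of the two unanimous samples overlap, no decoder has $q_d(0)=0$ and $q_d(1)=1$. Then (N) holds and (b) applies. Assume therefore that their supports are disjoint.

Let $\mathcal Q$ be the set of laws $Q$ on $\{0,1\}^k$ whose coordinates have a common mean $m(Q)$. For a decoder $d$, put $D(x)=\sum_g\alpha(g|x)d(g)$. On $\mathcal Q^2$ define
$$\Delta(Q_0,Q_1)=\min_d\Big\{\pi_0\big[\mathbb E_{Q_0}D-m(Q_0)\big]+\pi_1\big[m(Q_1)-\mathbb E_{Q_1}D\big]\Big\}.$$
This is the Bayes cost of the report minus the cost of following one input.

Suppose that $\Delta\le0$ everywhere. By the minimax theorem, a single $d$ makes the expression in braces nonpositive for all pairs. The pair $(\delta_{\mathbf 0},\delta_{\mathbf 1})$ gives $D(\mathbf 0)=0$ and $D(\mathbf 1)=1$. The pairs $(Q,\delta_{\mathbf 1})$ and $(\delta_{\mathbf 0},Q)$ then give $\mathbb E_QD=m(Q)$ for all $Q\in\mathcal Q$.

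The set $\mathcal Q$ contains the uniform law, which has full support. Hence $D-x_1$ is a linear combination of the constant $1$ and the functions $x_j-x_1$. Since $D(\mathbf 0)=0$, we get $D=\sum_jv_jx_j$ with $\sum_jv_j=1$. Evaluating at the unit vectors shows that $v_j\ge0$. Thus $\alpha$ is imitable, a contradiction.

So $\Delta>0$ at some pair, which by continuity may be taken to have full support. The function $\Delta$ is concave and is nonnegative at $(\delta_{\mathbf 0},\delta_{\mathbf 1})$. Moving towards that pair, we keep $\Delta>0$ while making $a=m(Q_0)$ and $b=1-m(Q_1)$ positive and small enough that
$$l=\tau+\log\frac a{1-b},\qquad u=\tau+\log\frac{1-a}b$$
form an admissible pair. With $x=\pi_0a$ and $y=\pi_1b$, both brackets in (3) vanish, so $B(l,u)=\pi_0a+\pi_1b$.

Choose an admissible pair with $L>l$, $U<u$ and $B(L,U)<B(l,u)+\Delta/4$. Choose a signal with these extreme values and $\|\mu_0-\mu_1\|<\Delta/4$. Let $N$ isolated agents produce $Y\in\{0,1\}^k$ with law within $\zeta<\Delta/4$ of $Q_w$ in state $w$. Show $Y_j$ to agent $N+j$, and put $n_0=N+k$. For small $\zeta$, an agent who observes $Y_j$ is in a cascade and copies it.

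Arrange the remaining agents in rounds of $k+1$. For $j\le k$, the $j$-th agent of a round samples $k$ times the $j$-th agent of the previous round, or agent $N+j$ in the first round. She thereby learns $Y_j$ and copies it. The last agent of each round samples the other $k$ in order. This is an $\alpha$-system, and each of these last agents has cost at least
$$B(l,u)+\Delta-\zeta-\|\mu_0-\mu_1\|>B(L,U).\qquad∎$$

*Proof of Theorem 2(a):* Put $p_n=\sum_i\mathbb P\{I_{n,1}=i\}X_i$. Given the past, the report has law $\alpha_{p_n}$. By (4), the test $\varphi$ has cost at most
$$\bar e_n=\pi_0\mathbb E_0p_n+\pi_1\mathbb E_1(1-p_n)=\sum_i\mathbb P\{I_{n,1}=i\}\,e_i.$$
Suppose that $\pi_0\mathbb E_0p_n\ge\bar e_n/2$. Condition (4) at $p=1$ forces $\varphi=1$ almost everywhere on the reports in $\operatorname{supp}\alpha_1$. Given the past, such a report has probability at least $p_n^k$. Switching to $0$ on these reports when $\Lambda(S_n)\le-u$ therefore saves at least
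$$\mu_0\{\Lambda\le-u\}\big[\pi_0\mathbb E_0p_n^k-e^{-u}\big].$$
Jensen's inequality gives $\pi_0\mathbb E_0p_n^k\ge(\bar e_n/2)^k$. The case $\pi_1\mathbb E_1(1-p_n)\ge\bar e_n/2$ is symmetric. Hence, for every $u>0$, there is $\kappa_u>0$ such that
$$e_n\le\bar e_n-\kappa_u\big[(\bar e_n/2)^k-e^{-u}\big]^+.$$

Let $e_\infty=\limsup e_n$. Since $e_n\le\bar e_n$ and $\limsup\bar e_n\le e_\infty$, both sequences tend to $e_\infty$ along a common subsequence. Thus $(e_\infty/2)^k\le e^{-u}$ for all $u$, and $e_\infty=0$. ∎

*Proof of Theorem 2(b):* A decoder with $h_d\equiv0$ would give a test satisfying (4), so (N) holds. For each $t$, the threshold test violates (4). There is therefore $p\in(0,1)$ with $h_{d_0^t}(p)>0$ or $h_{d_1^t}(p)<0$. Use the pair of confining intervals $([p,1],[0,1])$ in the first case and $([0,1],[0,p])$ in the second.

Confinement persists on a closed neighbourhood of $t$, and finitely many such neighbourhoods cover $T$. None of the chosen rectangles contains the point $(0,1)$. Proposition 1 thus gives a steady state with $(\lambda_0,\lambda_1)\ne(\delta_0,\delta_1)$.

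Suppose that $\lambda_0$ is carried by $\{0,1\}$. An atom at $1$ would give a report with $P_0(g)>0$ and $d_0^t(g)=1$. Since beliefs are unbounded, this means $t_g=-\infty$, contradicting (2). So $\lambda_0=\delta_0$. For $g\in\operatorname{supp}\alpha_0$ we then have $d_0^t(g)=0$, hence $t_g=\infty$ and $P_1(g)=0$. This forces $\lambda_1=\delta_1$, a contradiction.

The same argument applies to $\lambda_1$. Both laws therefore have an atom in $(0,1)$, and $P_0,P_1$ have full support. The two joint laws of report and signal are mutually absolutely continuous, so $e^*>0$. Proposition 2, applied with tolerance $\min\{\varepsilon,e^*/2\}$, completes the proof. ∎

## References

[1] F. Rosas, J.-H. Hsiao, and K.-C. Chen, "A technological perspective on information cascades via social learning," *IEEE Access*, vol. 5, 2017.

[2] A. V. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, vol. 107, 1992.

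[3] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, vol. 100, 1992.

[4] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

[5] A. Banerjee and D. Fudenberg, "Word-of-mouth learning," *Games and Economic Behavior*, vol. 46, 2004.

[6] D. Acemoglu, M. A. Dahleh, I. Lobel, and A. Ozdaglar, "Bayesian learning in social networks," *Review of Economic Studies*, vol. 78, 2011.

[7] I. Lobel and E. Sadler, "Information diffusion in networks through social learning," *Theoretical Economics*, vol. 10, 2015.

[8] N. Kartik, S. Lee, T. Liu, and D. Rappoport, "Beyond unbounded beliefs: How preferences and information interplay in social learning," *Econometrica*, vol. 92, 2024.

[9] W. Xu, "Social learning through coarse signals of others' actions," *Journal of Economic Theory*, 2025.

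[10] Z. Zhao, "Social learning against garbling," arXiv:2608.16599, 2026.

[11] B. M. Hill, D. Lane, and W. Sudderth, "A strong law for some generalized urn processes," *Annals of Probability*, vol. 8, 1980.

[12] K. Dasaratha and K. He, "Learning from viral information," arXiv:2210.01267, version of June 2026.

[13] N. D'Archivio and R. Vacus, "On the limits of information spread by memory-less agents," arXiv:2402.11553, 2024.

[14] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Mathematical Journal*, vol. 8, 1941.
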